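# Coalition-Stable Peace in the Power Allocation Game Requires a Neutral, a Mediator, a Concert, or an Exact Balance of Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when all countries can survive together in the power allocation game of Li and Morse if they may act in coalitions. A pure allocation under which every country survives is called a stable peace if no coalition can eliminate an adversary while keeping its members and all their friends alive. It is shown that, on any network and for any powers, a stable peace requires one of four things: a country with power but no adversaries, a common friend of two adversaries, a chain of friendships between every two adversaries, or an exact balance of power. The last means one of finitely many linear equations between the powers of a bloc and those of the other countries. None of the four can be omitted. In particular, a structurally balanced network in which every country has an adversary admits no stable peace for almost every distribution of power. If each country has at most one adversary and no two adversaries share a friend, a Hall-type condition is necessary and sufficient. In general the existence problem is NP-hard.

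## I. Introduction

In the *power allocation game* (PAG) of Li and Morse [1], countries on a signed network divide their power between helping friends and threatening adversaries. Li, Morse, Liu and Başar [2] used the game to study survival, mainly through sufficient conditions for special networks. They closed by asking whether countries can always select, among the many equilibria, one in which they survive.

For unilateral deviations the known answer is optimistic. Zhang, Li and Mei [4] proved that an integer version of the game always has a Nash equilibrium in which every country survives. Their model, like those of [1] and [2], lets a tie please both sides: a country whose support equals its threat survives, and yet its adversaries want nothing more. A harder question remains. Can all countries survive when their adversaries want them eliminated and are able to coordinate?

This is an old question in international relations. Claude [5] compared three answers to it: balance of power, collective security and world government. Niou and Ordeshook [6] studied survival under coalitional threats without a network. Jackson and Nei [7] proved, in a model of alliance formation, that no network is war-stable in the absence of trade, and they remarked that coalitional models tend to predict either a grand coalition or very exact balances. Within the PAG, the closest work is [3]. It gives conditions for *balanced equilibria*, in which no aid is given and adversaries exhaust one another. On a bipartite adversary graph these require the two sides to have equal power.

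None of these works determines what is needed once countries can shift power to friends or tie down an adversary by threatening its friends. The main result of this paper, Theorem 1, shows that every stable peace in pure strategies rests on a neutral, a mediator, a concert or an exact balance of power. No assumption is made on the network, the powers or the form of the allocation. The four alternatives are necessary conditions, and examples show that each can be the only one that holds. Structural balance [8], [9] excludes mediators and concerts, so without neutrals it leaves only the exact balance.

Section II recalls the game and defines stable peace. Section III proves the main result, and a consequence for the original preference axioms. Section IV gives an exact criterion for pairwise rivalries without mediators and shows that the general problem is NP-hard.

## II. The Power Allocation Game

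The countries are labeled by $\mathbf n=\{1,\dots,n\}$. Country $i$ has power $p_i\ge0$, a set $\mathcal F_i$ of friends and a set $\mathcal A_i$ of adversaries. Both relations are symmetric, and $\{i\},\mathcal F_i,\mathcal A_i$ are disjoint. Put $\bar{\mathcal F}_i=\mathcal F_i\cup\{i\}$. For $X\subseteq\mathbf n$, let $\mathcal A_X$ and $\bar{\mathcal F}_X$ be the corresponding unions, and write $z(X)=\sum_{i\in X}z_i$ for any vector $z$. The indicator of a statement is written $[\,\cdot\,]$.

An *allocation* is a nonnegative matrix $U$ with row sums $p_i$ and with $u_{ij}=0$ unless $j\in\bar{\mathcal F}_i\cup\mathcal A_i$. The *support* of country $i$ and the *threat* against it are

$$\sigma_i(U)=u_{ii}+\sum_{j\in\mathcal F_i}u_{ji}+\sum_{j\in\mathcal A_i}u_{ij},\qquad \tau_i(U)=\sum_{j\in\mathcal A_i}u_{ji}.$$

Country $i$ is *safe*, *precarious* or *unsafe* according as $\sigma_i$ is greater than, equal to or less than $\tau_i$. It *survives* unless it is unsafe.

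**Stable peace.** An allocation $U$ is a *peace* if every country survives. A coalition $S$ *blocks* it if $S$ can change its own rows so that every country in $\bar{\mathcal F}_S$ survives and some country in $\mathcal A_S$ does not. A peace is *stable* if no coalition blocks it. Note that the victim of a blocking coalition keeps its support, because neither it nor any of its friends belongs to the coalition.

The definition relates to preferences as follows. By Axiom 1 of [2], a country weakly prefers $V$ to $U$ if neither it nor a friend ceases to survive and no adversary becomes safe. Here the last clause is changed to "no unsafe adversary comes to survive," and the preference is strict if, in addition, a surviving adversary is eliminated. Friends and adversaries then use the same notion of survival.

Call $U$ a *strong equilibrium* if no coalition can make one member better off and no member worse off. This is the variant of Aumann's concept [10] that admits indifferent partners. Under any preferences satisfying the modified axiom, a strong equilibrium in which all countries survive is a stable peace. Conversely, a stable peace is a strong equilibrium if each country cares only about its own and its neighbors' survival, and ranks any loss of itself or a friend below peace.

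**Neutrals, mediators and blocs.** A *neutral* is a country without adversaries. A *mediator* is a country that is a friend of two mutual adversaries. A *bloc* is a connected component of the friendship graph. The environment is a *concert* if every two adversaries lie in the same bloc.

The environment is *weakly balanced* [9] if no two adversaries lie in the same bloc. This includes the *structurally balanced* environments [8], which split into two camps with all friendships inside the camps and all adversary relations between them.

## III. Countries' Joint Survival

### A. Four Routes to Survival

**Example 1.** Consider the following environment.

1. Countries: $\mathbf n=\{1,2,3,4\}$.
2. Powers: $p=[6,2,8,1]$.
3. Friends: $\{1,2\}$, $\{3,4\}$.
4. Adversaries: $\{1,4\}$, $\{2,4\}$, $\{2,3\}$.

Let $u_{12}=u_{14}=3$, $u_{24}=2$, $u_{32}=u_{34}=4$ and $u_{42}=1$. Then $\sigma=[3,5,4,5]$ and $\tau=[0,5,0,5]$. Countries 1 and 3 have more support than their adversaries have power. Keeping country 2 alive costs the bloc $\{1,2\}$ three units of aid, which leaves only five to use against country 4. Likewise the bloc $\{3,4\}$ can use only five against country 2. The peace is therefore stable. The blocs have different total powers, but $p_1+2p_2=p_3+2p_4$.

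The main theorem shows that an equation of this kind is unavoidable.

**Theorem 1.** *In the PAG, a stable peace requires a neutral, a mediator, a concert or an exact balance of power. In other words, for each $n$ there is an integer $L$ such that, if an environment of $n$ countries has a stable peace, then at least one of the following holds.*

*(a) Some neutral has positive power.*

*(b) Some country is a mediator.*

*(c) The environment is a concert.*

*(d) There are a bloc $B$ and integers $c_i\in\{0,\dots,L\}$, not all zero and vanishing on neutrals, such that*

$$\sum_{i\in B}c_ip_i=\sum_{i\notin B}c_ip_i. \tag{1}$$

In Example 1 only (d) holds. Each of the next three examples has a stable peace on an open set of powers, and so at powers for which (d) fails. Power not mentioned is held in reserve.

**Example 2 (only a neutral).** Let $p=[3,1,4]$, with adversaries $\{1,2\}$ and friends $\{2,3\}$. If $u_{32}=3$, countries 1 and 2 each have more support than the other has power.

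**Example 3 (only mediators).** Let $p=[10,1,6,12,2]$, with friends $\{1,2\},\{2,3\},\{3,4\}$ and adversaries $\{1,3\},\{2,4\},\{2,5\}$. Take $u_{13}=u_{43}=10$ and $u_{32}=5$, so that $\sigma=[10,6,11,2,2]$. Every country except 2 has more support than its adversaries have power. A coalition against 2 lies in $\{4,5\}$, and country 4 must leave at least 9 with its friend 3. The threat against 2 is thus at most $3+2<6$. The strict inequalities persist under small changes of $p$.

**Example 4 (only a concert).** Let six countries form a cycle of friendships, with opposite countries adversaries. Theorem 3 below gives a stable peace whenever the powers are nearly equal. Indeed, $|\bar{\mathcal F}_X|>|X|=|\mathcal A_X|$ for every nonempty proper subset $X$, and for $X=\mathbf n$ the condition of that theorem is an identity.

**Corollary 1.** *Consider a weakly balanced environment with at least one pair of adversaries. If it has no neutrals, the powers that admit a stable peace lie in finitely many hyperplanes. In general, a stable peace requires one of the equations (1) to hold with error at most $\kappa\,p(\mathbf n_0)$, where $\mathbf n_0$ is the set of neutrals and $\kappa$ depends only on $n$.*

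The proofs occupy the rest of this section. A conservation law first shows that a stable peace leaves no slack. Integer prices then express the threats as linear functions of the powers. Equation (1) arises either from a cycle among these expressions or from the accounts of a single bloc.

### B. Conservation of Power

Fix a stable peace $U$ in an environment without mediators, with supports $\sigma$ and threats $\tau$. Say that $i$ *attacks* $k$ if $k\in\mathcal A_i$ and $u_{ik}>0$. Let $\tau^j_k$ be the part of $\tau_k$ that comes from $\bar{\mathcal F}_j$.

A *plan* is a nonnegative matrix $g$ with row sums $p_i$ and with $g_{ik}=0$ unless $k\in\bar{\mathcal F}_i$. Its off-diagonal entries are *aid*, $g_{ii}$ is the *free power* of $i$, and $s_k(g)$ is the sum of column $k$. Let $f$ be the plan with the same aid as $U$, and put $\beta_i=f_{ii}$. Then $s(f)=\sigma$.

**Lemma 1.** *Let $j\in\mathbf n$. Suppose that a plan $g$ has $s(g)\ge\tau^j$, and $g_{ik}\le f_{ik}$ whenever $i\in\bar{\mathcal F}_j$ and $k\ne i$. Then $\sum_{i\in\mathcal A_j}g_{ii}\le\sigma_j$.*

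*Proof:* Let the coalition $S=\mathbf n\setminus\bar{\mathcal F}_j$ give aid according to $g$. The adversaries of $j$ direct all their free power at $j$, and the other members hold theirs in reserve. Each $k\ne j$ now faces the threat $\tau_k^j$. If $k\in S$, its support is at least $s_k(g)$. If $k\in\mathcal F_j$, then $\tau^j_k=0$, because $j$ is not a mediator. So every country other than $j$ survives, and by stability $j$ survives too. ∎

For the rest of this section assume also that all neutrals have zero power.

Among the plans with $s(g)\ge\tau$ and $g_{ik}\le f_{ik}$ for all $k\neq i$, fix one, $g$, with the least total aid. Put

$$s=s(g),\qquad \alpha_i=g_{ii},\qquad \delta_i=\alpha_i-\beta_i\ge0.$$

Call $k$ *tight* if $s_k=\tau_k$, and a *dependent* if it receives aid under $g$. By minimality, every dependent is tight and the aid in $g$ has no directed cycle.

Let $D$ be the set of dependents. Let $J$ be the set of countries outside $D$ that have an adversary outside $D$, and let $I$ consist of the remaining countries. Put $Y=D\cup J$, $d_i=|\mathcal A_i\cap D|$, $e_i=|\mathcal A_i\cap J|$ and

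$$\theta_i=\begin{cases}d_i\delta_i+e_i\alpha_i,& i\in D,\\ d_i\delta_i+(e_i-1)\alpha_i,& i\in J,\\ (d_i-1)\delta_i,& i\in I.\end{cases}$$

Every term here is nonnegative. Indeed, $e_i\ge1$ on $J$, and a member of $I$ with $d_i=0$ is a neutral and so has $\delta_i=0$.

**Lemma 2.**

*(i) $\sigma_k=\alpha(\mathcal A_k)$ on $Y$, $\ \sigma_k=\beta_k$ on $I$, and $\tau_k=\beta(\mathcal A_k)$ on $D$.*

*(ii) $\theta_i=0$ for every $i$.*

*(iii) Every tight $k$ has $\sigma_k=\alpha(\mathcal A_k)$. A country with $\alpha_i>0$ has at most one tight adversary.*

*Proof:* Lemma 1 gives $\sigma_k\ge\alpha(\mathcal A_k)$, and trivially $\sigma_k\ge\beta_k$. Also $s_k=\tau_k\le\beta(\mathcal A_k)$ on $D$, and $s_k=\alpha_k$ off $D$. Both $\sigma$ and $s$ sum to $p(\mathbf n)$, and $e_i=0$ on $I$. Therefore

$$0=\sum_k(\sigma_k-s_k)\ \ge\ \sum_{k\in D}\delta(\mathcal A_k)+\sum_{k\in J}\big(\alpha(\mathcal A_k)-\alpha_k\big)-\delta(I)=\sum_i\theta_i\ \ge\ 0.$$

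Equality holds throughout, which proves (i) and (ii).

The argument used only that $s_k=\tau_k$ on $D$ and $s_k=\alpha_k$ off $D$. It can therefore be repeated with the set of all tight countries in place of $D$. This gives $\sigma_k=\alpha(\mathcal A_k)$ and $\tau_k=\beta(\mathcal A_k)$ for every tight $k$. If $i$ has two tight adversaries, the new version of (ii) forces $\delta_i=0$. Moreover $i$ directs all of $\beta_i$ at each of the two, so $\beta_i=0$. ∎

Lemma 2 already has a consequence under the unmodified axioms. It is a coalitional counterpart of [4, Theorem 2], by which three or more mutually hostile countries of positive power cannot all be safe at a Nash equilibrium.

**Theorem 2.** *In an environment without neutrals or mediators, universal safety cannot withstand coalitions. In other words, if every country is safe under an allocation, some coalition has a deviation that all its members weakly prefer by the original Axiom 1 of [2], and under which an adversary of a member is not safe.*

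*Proof:* If the allocation is not a stable peace, use a blocking deviation. Otherwise choose $j\in Y$, which is possible because $Y$ meets every pair of adversaries. By Lemma 2(i), the deviation in Lemma 1 makes $j$ precarious while every country survives. In both cases the members and their friends survive. The clause of the axiom on adversaries is vacuous, since all were safe. ∎

**Lemma 3.** *For each dependent $v$ there are a country $j\in Y$ and a path of aid in $g$ from a member of $\mathcal A_j$ to $v$, such that all attackers of $v$ lie in $\bar{\mathcal F}_j$.*

*Proof:* Follow aid backward from $v$ to a country outside $D$. That country has positive power, so it is not a neutral, and hence it has an adversary $j\in Y$. Withdrawing a small amount of aid along the path raises $\alpha(\mathcal A_j)$ above $\sigma_j$ and lowers no column sum except $s_v$. This contradicts Lemma 1 unless $\tau^j_v=\tau_v$. ∎

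### C. Prices of Support

A *move* from $k$ to $l\ne k$ is made by a country $i$ with $k,l\in\bar{\mathcal F}_i$ and $g_{ik}>0$. It lowers $g_{ik}$ by $\varepsilon$ and raises $g_{il}$ by $\varepsilon$. A *chain* is a sequence of moves, each starting where the previous one ended.

A chain stays inside one bloc, and for small $\varepsilon$ it produces a plan. It transfers $\varepsilon$ from the column sum of its first country to that of its last. A *closed* chain, which ends where it starts, changes no column sum. Let $\varepsilon\gamma_j(Q)$ be the change in $\alpha(\mathcal A_j)$ caused by a chain $Q$. Lemma 1 immediately gives the following.

> (★) Suppose that $\sigma_j=\alpha(\mathcal A_j)$, that $Q$ lies in a bloc not containing $j$, and that $\gamma_j(Q)>0$. Then $Q$ is not closed, its first country is tight, and all attackers of that country lie in $\bar{\mathcal F}_j$.

The next construction is the usual one for node potentials in network flows [11]. Let $w$ be a vector of nonnegative integer weights on a bloc $C$. The *gain* of a chain in $C$ is the change in $\sum_iw_i\alpha_i$, divided by $\varepsilon$. Suppose that no closed chain has positive gain. Let $\pi_v$ be the largest gain of a chain starting at $v$, the empty chain included, and put

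$$\lambda_i=\max_{l\in\bar{\mathcal F}_i}\big(\pi_l+w_i[l=i]\big).$$

These *prices* are nonnegative integers, and $\pi_v$ is attained by a chain that visits no country twice. Prefixing a move to an optimal chain shows that

$$\lambda_i=\pi_k+w_i[k=i]\quad\text{whenever } g_{ik}>0. \tag{2}$$

Multiplying by $g_{ik}$ and summing gives

$$\sum_{i\in C}w_i\alpha_i+\sum_{v\in C}\pi_vs_v=\sum_{i\in C}\lambda_ip_i. \tag{3}$$

Note that $\pi_v>0$ implies $s_v>0$, since some move then starts at $v$.

Let $P$ be the set of countries $x$ with $\sigma_x=s_x=\tau_x>0$ whose attackers all lie in a single bloc not containing $x$. For $x\in P$, let $R_x$ be the set of its attackers. By Lemma 2(iii),

$$R_x=\{i\in\mathcal A_x:\alpha_i>0\},\qquad \tau_x=\alpha(R_x)=\beta(R_x),$$

and the sets $R_x$ are pairwise disjoint.

Take $w$ to be the indicator of $R_x$. A chain of positive gain has $\gamma_x>0$, because the other adversaries of $x$ have no free power to lose. By (★) the prices exist; call them $\pi^x$ and $\lambda^x$. Put $N_x=\{v:\pi^x_v>0\}$, and write $x\to v$ if $v\in N_x$.

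**Lemma 4.** *Let $x\in P$.*

*(i) $N_x\subseteq P$, every $v\in N_x$ has $R_v\subseteq\bar{\mathcal F}_x$, and*

$$\tau_x=\sum_i\lambda_i^xp_i-\sum_{v\in N_x}\pi^x_v\tau_v. \tag{4}$$

*(ii) If $z\to x\to v$ and $v\ne z$, then $R_v\subseteq N_z$.*

*(iii) $R_x\not\subseteq N_x$. If $N_x$ is nonempty, it contains a dependent.*

*Proof:* (i) By (★), each $v\in N_x$ is tight and is attacked only from $\bar{\mathcal F}_x$. Hence (3) becomes (4). Multiplying $\lambda^x_i\ge\pi^x_k+w_i[k=i]$ by $f_{ik}$ and summing gives

$$\sum_i\lambda^x_ip_i\ge\tau_x+\sum_v\pi^x_v\sigma_v.$$

Since $\sigma\ge\tau$, comparison with (4) forces $\sigma_v=\tau_v$ on $N_x$.

(ii) Let $a\in R_v$. If $a=x$, then $a\in N_z$. Otherwise $a$ is a friend of $x$ with $\alpha_a>0$, and $a\notin R_z$. Its move from $a$ to $x$ has zero gain for $z$, so $\pi_a^z\ge\pi_x^z>0$.

(iii) Assume $N_x\ne\emptyset$, as otherwise the claim is trivial. Take a shortest optimal chain from a member of $N_x$. Its last move has positive gain, so it is the withdrawal by some $a\in R_x$ of aid to some $k$. Then $k$ is a dependent in $N_x$. Also $\pi^x_a=0$, since otherwise the chain could be improved. ∎

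**Lemma 5.** *Every directed cycle of the relation $\to$ contains an arc $z\to x$ for which also $x\to z$.*

*Proof:* Suppose not. For every arc $z\to x$ of the cycle, Lemma 4(ii) places all attackers of members of $N_x$ in $N_z$. Therefore

$$\tau(N_x)\le\alpha(N_z)<\tau(N_z),$$

where the second inequality holds because $N_z$ consists of tight countries and contains a dependent. These inequalities cannot hold all around a cycle. ∎

### D. The Exact Balance of Power

For distinct blocs $B$ and $C$, a *$(C,B)$-form* is an expression

$$\sum_{i\in C}c_ip_i-\sum_{i\in B}c_ip_i$$

with nonnegative integer coefficients. Induction on (4) gives the following.

> (★★) If $x\in P\cap B$ is attacked from $C$, and no cycle of $\to$ can be reached from $x$, then $\tau_x$ is a $(C,B)$-form.

All weights used in this section are at most $n$, so all prices are at most $n^2+n$. The induction has depth at most $n$. Hence every coefficient below is bounded in terms of $n$ alone, and this provides the integer $L$.

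**Lemma 6.** *If the relation $\to$ has a cycle, then (d) holds.*

*Proof:* By Lemma 5 there are $x\in B$ and $y\in C$ with $x\to y\to x$. Call a member of $P$ *simple* if it has exactly one attacker and that attacker is tight. If possible, choose the pair so that $x$ or $y$ is simple. Lemma 2(iii) is used repeatedly below.

*Step 1: the members of $N_x$.* Let $v\in N_x\setminus\{y\}$. By Lemma 4(ii), $R_v\subseteq N_y$. Suppose that $v$ has an attacker $a\ne x$. Then likewise $R_a\subseteq N_x$. The only tight adversary of $a$ is $v$, so $R_a=\{v\}$, and in the same way $R_v=\{a\}$. Hence

$$\alpha_v\le\tau_v=\alpha_a\le\tau_a=\alpha_v.$$

Call such $v$ and $a$ *twins*. They face equal threats, and neither is a dependent.

The only other possibility is $R_v=\{x\}$. This occurs for at most one $v\in N_x\setminus\{y\}$, denoted $x^*$. Put $\xi=\tau_{x^*}=\alpha_x$ if $x^*$ exists, and $\xi=0$ otherwise. Define $y^*\in N_y\setminus\{x\}$ and $\eta$ symmetrically. The twins in $N_x$ are matched one to one with those in $N_y$.

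*Step 2: the members of $K=R_x\cap N_x$ give no aid.* By Lemma 4(iii) there is an $a\in R_x\setminus N_x$, and by Lemma 4(i) it is a friend of $y$. Its move from $a$ to $y$ has gain $-1$, so $\pi^x_y=1$.

Suppose that $i\in K$ gives aid to $k$. By (2), $\pi_k^x=\lambda_i^x\ge2$. So $k$ is a dependent in $N_x\setminus\{y\}$, which means $k=x^*$. A twin does not attack $x$, so $i=y$. But then $\alpha_x>0$ and $x$ has the two tight adversaries $y$ and $x^*$, which is impossible. Thus $\alpha(K)=p(K)$.

*Step 3: an equation.* Let $M=\{i\in C:\lambda_i^x>0\}$, which contains $R_x$. By (2), a positive entry $g_{ik}$ has $i\in M$ exactly when $k\in N_x$ or $k=i\in R_x$. Therefore

$$p(M)=\tau(N_x)+\alpha(R_x\setminus N_x)=\tau(N_x)+\tau_x-p(K).$$

Define $M',K'\subseteq B$ in the same way from $y$. When the two equations are subtracted, $\tau_x$, $\tau_y$ and the twins cancel, leaving

$$p(M)+p(K)+\eta=p(M')+p(K')+\xi. \tag{5}$$

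Since $p(M)>0$, this is an equation of type (1) as soon as $\xi$ is a $(B,C)$-form and $\eta$ is a $(C,B)$-form. Terms belonging to neutrals are zero and can be dropped.

*Step 4: the terms $\xi$ and $\eta$.* Suppose that $y^*$ does not exist. Then $\eta=0$. Moreover $x$ gives no aid, because by (2) a recipient would be a dependent in $N_y\setminus\{x\}$. So $\xi$ is $0$ or $p_x$, as required. The case in which $x^*$ does not exist is symmetric.

Suppose that both exist. If $x$ were simple, its only attacker would be its tight adversary $x^*\in N_x$, contrary to Lemma 4(iii). The same applies to $y$. By the choice of the pair, no simple country lies on a cycle of length two.

Every member of $Z=(N_x\cup N_y)\setminus\{x,y\}$ is simple. Let $z\in N_x\setminus\{y\}$ and $z\to v$. Then $v\ne x$, so $R_v\subseteq N_x$ by Lemma 4(ii). Among tight countries, $y$ attacks only $y^*$, $x^*$ can attack only $x$, and a twin attacks only its twin. Hence $v\in Z$.

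By symmetry, no arc leaves $Z$. By Lemma 5, $Z$ contains no cycle. Now (★★) applies to $\xi=\tau_{x^*}$ and to $\eta=\tau_{y^*}$. ∎

For the remaining case, define the *effort* of a bloc $C$ against another bloc $B$ by

$$E(C,B)=\sum_{j\in Y\cap B}\alpha(\mathcal A_j\cap C)+\sum_{v\in D\cap C}\beta(\mathcal A_v\cap B).$$

The first sum is the free power with which $C$ faces $B$. The second is the support with which the dependents of $C$ absorb attacks from $B$.

**Lemma 7.** *If the relation $\to$ has no cycle, then $E(C,B)$ is a $(C,B)$-form.*

*Proof:* Let $D'$ be the set of dependents in $C$ whose attackers lie in $B$. By Lemmas 2(i) and 3, the second sum equals $\tau(D')$.

Use the weights $w_i=|\mathcal A_i\cap Y\cap B|$ on $C$, so that the gain of a chain is $\sum_{j\in Y\cap B}\gamma_j$. By (★) the prices exist, and every $v$ with $\pi_v>0$ is tight and is attacked only from $B$. For $v\in D'$, withdrawing aid along the path of Lemma 3 is a chain of positive gain, so $\pi_v\ge1$. By (3),

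$$E(C,B)=\sum_{i\in C}\lambda_ip_i-\sum_{v\in C}\big(\pi_v-[v\in D']\big)\tau_v,$$

with nonnegative coefficients. If $\pi_v>0$ and $\sigma_v=\tau_v$, then $v\in P$, and $\tau_v$ is a $(B,C)$-form by (★★). It remains to show that the other coefficients vanish, that is,

$$\pi_v>0\ \text{ and }\ \sigma_v>\tau_v\quad\Longrightarrow\quad v\in D\ \text{ and }\ \pi_v=1. \tag{6}$$

The off-diagonal part of $f-g$ is a nonnegative flow with net inflow $\sigma_k-s_k$ at each $k$. This is positive at $v$ and nonnegative at every tight country. The flow therefore contains a path $i_0,i_1,\dots,i_r=v$ on which $i_0$ is the only country that is not tight. For $q<r$ we have $\alpha_{i_q}\ge\delta_{i_q}>0$. So the moves by $i_q$ from $i_q$ to $i_{q+1}$ form a chain $H$.

By Lemma 2(ii), a country with $\delta_i>0$ has no adversary in $Y$ if it is a dependent, and has exactly one adversary otherwise. The countries $i_1,\dots,i_r$ receive aid under $f$, so by Lemma 2(i) they are not in $I$.

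Let $W=J\cap\{i_1,\dots,i_r\}$. Each $a\in W$ has $\tau_a=\alpha_a>0$, and hence has an attacker $a'$. By Lemma 2(ii) and (iii), $a'\in J$ and $\mathcal A_{a'}=\{a\}$. Call a member of $Y\cap B$ *ordinary* if it is not one of these $a'$. For ordinary $j$, only the first move of $H$ can affect $\alpha(\mathcal A_j)$.

Let $Q$ be a chain from $v$ of gain $\pi_v$ that visits no country twice. The only positive entry in the column of $a\in W$ is $\alpha_a$, so any move that leaves $a$ lowers $\alpha_a$. Hence

$$\gamma_{a'}(Q)\le[Q\text{ ends at }a]-[a=v].$$

There are two cases.

1. If $Q$ ends in $W$, the remaining part of $H$ closes it. By (★), $\gamma_j(Q)\le0$ for every ordinary $j$.
2. Otherwise, apply (★) to $H$ followed by $Q$, a chain that starts at the non-tight country $i_0$. This gives $\gamma_j(Q)\le[j\in\mathcal A_{i_0}]$ for every ordinary $j$, where $|\mathcal A_{i_0}|=1$.

If $v\in J$, its attacker $v'$ lies in $Y\cap B$. So in both cases, summing over $Y\cap B$ gives $\pi_v\le1-[v\in J]$. This proves (6). ∎

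*Proof of Theorem 1:* Suppose that (a), (b) and (c) fail. If a country with an adversary has zero power, (1) holds with a single nonzero coefficient. So assume that all such countries have positive power. By Lemma 6, assume also that $\to$ has no cycle.

For any bloc $B$ we have $\sigma(B)=s(B)=p(B)$. With Lemma 2(i), this gives

$$\sum_{k\in Y\cap B}\alpha(\mathcal A_k)-\sum_{k\in D\cap B}\beta(\mathcal A_k)=\alpha(J\cap B)+\delta(I\cap B).$$

Summing $\theta_i=0$ over $i\in B$ gives

$$\sum_{k\in Y}\alpha(\mathcal A_k\cap B)-\sum_{k\in D}\beta(\mathcal A_k\cap B)=\alpha(J\cap B)+\delta(I\cap B).$$

On subtraction, the terms for adversaries inside $B$ cancel, and

$$\sum_{C\ne B}E(C,B)=\sum_{C\ne B}E(B,C). \tag{7}$$

By Lemma 7, this rearranges into an equation of type (1). No coefficients cancel, since all those on $B$ have one sign and all others have the opposite sign. It therefore suffices to find blocs with $E(C,B)>0$.

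Since (c) fails, there are adversaries $i\in C$ and $j\in B$ with $B\ne C$. One of them, say $j$, lies in $Y$. If $\alpha_i>0$, the first sum in $E(C,B)$ is positive. Otherwise $i$ gives aid to some dependent $v$. Withdrawing this aid is a move with $\gamma_j>0$, so by (★) $v$ is attacked from $B$, and the second sum is positive. ∎

*Proof of Corollary 1:* Weak balance excludes (b), and with a pair of adversaries it excludes (c). This proves the first claim.

For the second, fix a coalition $S$ and $j\in\mathcal A_S$. The largest value of $\tau_j-\sigma_j$ over deviations of $S$ that keep $\bar{\mathcal F}_S$ alive is the value of a bounded linear program, which is feasible whenever $U$ is a peace. By duality this value is the minimum of finitely many linear functions of $(p,U)$. Hence the powers admitting a stable peace form a finite union of polyhedral cones.

In each cone, Theorem 1 covers the face $p(\mathbf n_0)=0$ by finitely many hyperplanes (1). Being convex, the face lies in one of them, say $\ell(p)=0$. For large $\kappa$, the inequality $|\ell(p)|\le\kappa\,p(\mathbf n_0)$ holds on the finitely many generators of the cone, and so on the whole cone. Finally, there are only finitely many signed graphs on $n$ countries. ∎

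## IV. Exact Predictions for Survival

### A. Pairwise Rivalries

In Examples 1 and 4 of [2], each country has a single adversary and there is no mediator. For such environments, with or without neutrals, stable peace can be characterized completely. The sufficiency part below is a standard flow argument; Petrie [13] studies related Hall-type conditions for security in graphs.

**Theorem 3.** *A stable peace exists if every group of countries, together with its friends, can match the adversaries of each of its members at once. In other words, it exists if*

$$\sum_{j\in X}p(\mathcal A_j)\le p(\bar{\mathcal F}_X)\quad\text{for all }X\subseteq\mathbf n. \tag{8}$$

*If every country has at most one adversary and there is no mediator, (8) is also necessary.*

*Proof:* By the supply–demand theorem [12], for $q\ge0$ there is a plan with column sums at least $q$ if and only if $q(X)\le p(\bar{\mathcal F}_X)$ for all $X$. Take $q_j=p(\mathcal A_j)$ and hold all free power in reserve. A victim keeps its support, so no coalition blocks this peace.

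Conversely, let $U$ be a stable peace. It suffices to consider sets $X$ without neutrals. Write $k'$ for the adversary of $k$. Put $\hat\tau_v=\tau_v$ if $v$ has an adversary in $\bar{\mathcal F}_X$, and $\hat\tau_v=0$ otherwise.

Among the plans whose aid is entrywise at most that of $f$ and whose column sums are at least $\hat\tau$, let $\hat g$ have the least total aid. Then $s_v(\hat g)=\max(\hat g_{vv},\hat\tau_v)$, and $v$ receives aid at most $\hat\tau_v$.

For $k\in X$, Lemma 1 gives $\hat g_{k'k'}\le\sigma_k$. Also $\hat\tau_{k'}\le\beta_k\le\sigma_k$, so $s_{k'}(\hat g)\le\sigma_k$. The countries outside $\mathcal A_X$ receive aid at most $\beta(\bar{\mathcal F}_X\setminus X)$ in total. Summing the rows of $\hat g$ in $\mathcal A_X$ therefore gives

$$p(\mathcal A_X)\le\sigma(X)+\beta(\bar{\mathcal F}_X\setminus X)\le p(\bar{\mathcal F}_X).$$

The last inequality holds because the middle expression is a sum of distinct entries of $f$, all in rows of $\bar{\mathcal F}_X$. The sets $\mathcal A_j$ are disjoint, so this is (8). ∎

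### B. General Environments

Condition (8) can be tested by one maximum flow computation. No efficient test covers all environments unless P = NP.

**Theorem 4.** *Deciding whether a stable peace exists is NP-hard, even for structurally balanced environments, with neutrals allowed.*

*Proof:* Take a 3-SAT formula with $m$ clauses, each having three distinct literals. Construct the following countries.

1. For each literal $\ell$, there are countries $a_\ell,b_\ell,o_\ell$ of power 1, and $b_\ell$ is a friend of the other two.
2. For each variable, there is a country of power 2. It is an adversary of $a_\ell$ for both of its literals $\ell$.
3. For each clause, there are a country $c$ of power $1/(2m)$ and a country $o_c$ of power 2. The friends of $c$ are $o_c$ and all variable countries. Its adversaries are the $b_\ell$ with $\ell\in c$.

The countries in item 1 form one camp and the rest form the other, so the environment is structurally balanced.

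Suppose the formula is satisfiable. Let each $o_\ell$ and $o_c$ give all its power to its friend, and let each $b_\ell$ give all its power to $a_\ell$. Let each variable country direct all its power at $a_\ell$ for its true literal $\ell$. All other power is held in reserve.

This is a peace, and only the clause countries have less support than their adversaries have power. A coalition that eliminates $c$ contains no variable country. So for a true literal $\ell\in c$, the country $b_\ell$ must still give all its power to $a_\ell$. The threat against $c$ is then at most $2<\sigma_c$, and the peace is stable.

Conversely, let $U$ be a stable peace, and put $t_\ell=\max(\tau_{a_\ell}-1,0)\le1$. Consider the plan that agrees with $f$ on the second camp, and in which the only aid in the first camp is 1 from each $o_\ell$ to $b_\ell$ and $t_\ell$ from each $b_\ell$ to $a_\ell$. Its column sums are at least $\tau$. By Lemma 1, each variable country has support at least 2, and

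$$\sigma_c\ge3-\sum_{\ell\in c}t_\ell.$$

The supports of $c$ and of the variable countries come only from the variable countries, the clause countries and $o_c$. Hence $\sigma_c\le5/2$. Every clause therefore has a literal with $\tau_{a_\ell}>1$. Two complementary literals cannot both have this property, so the formula is satisfiable. ∎

## V. Conclusion

When adversaries seek elimination and can coordinate, countries cannot in general select a pure equilibrium in which they all survive. They need a neutral, a mediator, a concert or an exact balance of power. In a structurally balanced world, the balance can be missed by at most a constant multiple of the power of the neutrals, with a constant depending on the number of countries.

The results concern pure strategies and coalitions that may include indifferent partners. One direction for future work is to allow randomized attacks, with which a single unit of power may tie down several defenders. Another is to admit only coalitions in which every member strictly gains, so that a weak ally may be able to restrain its protector.
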